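\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{Ranking Graph Clusterings:\\ Sharp thresholds for graph-aware vs.\ graph-agnostic measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Poulin and Th\'eberge gave a condition under which a graph-aware similarity measure prefers, in expectation, a fixed coarsening of a planted partition while its graph-agnostic version prefers a fixed refinement. We find the sharp threshold for this reversal, for adjusted and non-adjusted measures. When the partitions may depend on the graph, the threshold widens into an interval, whose endpoints we determine. We also extend the threshold to partitions that are neither coarsenings nor refinements of the planted one.
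\end{abstract}

\section{Introduction}

Graph clustering algorithms are usually ranked by the similarity of their outputs to a ground truth partition $\A$. Classical measures such as the adjusted Rand index \cite{arabie} count all pairs of vertices and are called \emph{graph-agnostic}. The \emph{graph-aware} measures of Poulin and Th\'eberge \cite{pt} count only the pairs joined by an edge. The two types can rank the same algorithms in opposite orders, and one would like to know exactly when this happens.

The main theorem of \cite{pt} gives a sufficient condition. Take a random graph with edge density $p$ inside the parts of $\A$ and $q$ between them. Let $\B_1$ be a coarsening of $\A$ that merges $y$ pairs of vertices, and let $\B_2$ be a refinement that splits $x$ of the $a$ pairs grouped by $\A$. If $(a+y)(a-x)>a^2$, the graph-agnostic measure $PC_{mn}$ prefers $\B_2$. If also $p/q>y/x$, its graph-aware version prefers $\B_1$ in expectation. The adjusted measures are compared in \cite{pt} by experiment only. Moreover, the partitions must be fixed before the graph is drawn, which excludes the outputs of clustering algorithms.

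Since then, G\"osgens et al.\ \cite{gosgens} have analyzed the biases of graph-agnostic measures, and DeWolfe et al.\ \cite{dewolfe} have observed reversals for a measure on overlapping clusterings. Bhattacharyya et al.\ \cite{bsm} proved almost sure rankings for graph-informed distances, for particular fixed refinements in dense models with two or three blocks. To our knowledge, the condition of \cite{pt} has not been improved. We strengthen it in three ways.
\begin{itemize}
\item For fixed partitions, the threshold for $PC_{mn}$ is $(1-x/a)\,y/x$, which can be smaller than $y/x$ by an arbitrary factor. We also obtain the threshold for the adjusted Rand index. At every graph size, both are exact up to a factor $1+3/k$, where $k$ is the number of intra-part or of inter-part edges (Theorem~\ref{thm:fixed}).
\item For seven measures, we rank coarsenings against refinements simultaneously, so the partitions may be chosen after seeing the graph. The threshold predicts the ranking outside an explicit window. For sparse graphs with equal parts, both rankings occur at every point inside the window (Theorem~\ref{thm:window}).
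\item For arbitrary partitions with any number of parts, we determine the graph-aware measures up to a vanishing relative error. For three of them, this gives a necessary and sufficient condition for a reversal, away from ties (Theorem~\ref{thm:all}).
\end{itemize}

Several tools are borrowed. The convexity argument that Lemma~\ref{lem:jensen} refines is from \cite{pt}. Writing a score in terms of two error rates and a class ratio is standard in ROC analysis \cite{flach}. Union bounds over cuts, weighted by cut size, go back to Karger \cite{karger}. Merging parts at random to reduce their number has been used for modularity \cite{dinh}, and reductions from clusterings to cuts appear in correlation clustering \cite{ahn}. Additive estimates like Lemma~\ref{lem:additive} are known in related settings \cite{shihab,bhamidi}.

Section~\ref{sec:not} fixes the notation. Section~\ref{sec:agn} computes the thresholds, and Section~\ref{sec:aware} contains the three theorems. Examples follow in Section~\ref{sec:ex}. The construction showing that the window is optimal is in Appendix~\ref{app}.

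\section{Notation}\label{sec:not}

Let $G=(V,E)$ be an undirected graph on $n$ vertices. For a partition $\B$ of $V$, let $P_\B$ be the set of unordered pairs contained in a part of $\B$. The ground truth $\A=\{A_1,\dots,A_K\}$ has parts of sizes $a_i$, the smallest size being $m$. We put $a=|P_\A|$ and $\bar a=\binom n2-a$, and we assume that both are positive.

Throughout, $G\sim\mathcal G(n,p,q,\A)$ is the random graph of \cite{pt}. Its edges are $k_1=pa\ge1$ distinct pairs chosen uniformly in $P_\A$ and, independently, $k_2=q\bar a\ge1$ distinct pairs chosen uniformly outside $P_\A$. As in the theorem of \cite{pt}, parts are not required to induce connected subgraphs.

For a partition $\B$, let $x=|P_\A\setminus P_\B|$ count the \emph{split} pairs and $y=|P_\B\setminus P_\A|$ the \emph{merged} pairs. Let $X$ and $Y$ be the numbers of edges in these two sets, and put
\[
s=x/a,\qquad t=y/\bar a,\qquad S=X/k_1,\qquad T=Y/k_2 .
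\]
For fixed $\B$, the variables $X$ and $Y$ are hypergeometric. Their means are $px$ and $qy$, and their variances are at most $(1-s)px$ and $(1-t)qy$.

\begin{definition}
A \emph{nested pair} $(\B_1,\B_2)$ consists of a coarsening $\B_1\neq\A$ and a refinement $\B_2\ne\A$ of $\A$. For such a pair, $y,t,Y,T$ refer to $\B_1$, and $x,s,X,S$ refer to $\B_2$.
\end{definition}

We also set
\[
d_1=pm,\qquad d_2=qm^2,\qquad u=\max(d_1,d_2).
\]
On average, detaching a vertex from a part of size $m$ splits about $d_1$ edges, and joining two such parts merges $d_2$ edges. Since $k_1\ge np(m-1)/2$, the condition $d_1\to\infty$ implies $k_1/n\to\infty$.

In asymptotic statements, $n\to\infty$ and $\A,p,q$ depend on $n$. \emph{With high probability} (whp) means with probability tending to~$1$. All error terms are uniform over the partitions considered, and logarithms are natural.

\section{Graph-agnostic measures}\label{sec:agn}

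Let $N=\binom n2$, $N_\A=|P_\A|$, $N_\B=|P_\B|$ and $N_{\A\B}=|P_\A\cap P_\B|$. Let $f$ be the arithmetic mean ($mn$), the geometric mean ($gm$) or the maximum. The letter $M$ denotes one of the seven measures
\[
RI=1-\frac{N_\A+N_\B-2N_{\A\B}}{N},\qquad PC_f=\frac{N_{\A\B}}{f(N_\A,N_\B)},
\]
\[
APC_f=\frac{N_{\A\B}-N_\A N_\B/N}{f(N_\A,N_\B)-N_\A N_\B/N}.
\]
The adjusted Rand index is $ARI=APC_{mn}$. We omit $f=\min$, which gives the value $1$ to coarsenings and refinements alike.

Let $\phi_f(s,z)=f(1,1-s+z)-(1-s)$, that is,
\begin{equation}\label{eq:phi}
\phi_{mn}=\frac{s+z}2,\qquad \phi_{max}=\max(s,z),\qquad
\phi_{gm}=\frac{s(1-s)+z}{\sqrt{1-s+z}+1-s}.
\end{equation}
With $\psi_M$ as in Table~\ref{tab}, and $f=mn$ for $RI$, we define the \emph{loss}
\[
\ell_M(s,t,w)=\frac{\phi_f(s,wt)}{\psi_M(s,t)}\qquad\text{whenever }\psi_M(s,t)>0 .
\]

\begin{table}[ht]
\caption{\small Loss denominators and threshold factors.}\label{tab}
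\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|ll}
$M$ & $\psi_M(s,t)$ & $\kappa_M(s,t)$\\ \hline
$RI$ & $1$ & $1$\\
$PC_{mn},\ PC_{gm},\ PC_{max}$ & $1-s$ & $1-s$\\
$ARI,\ APC_{max}$ & $1-s-t$ & $\frac{1-s}{1-t}$\\
$APC_{gm}$ & $1-s-t$ & $\frac{1-s}{1-t}\Big(1-t\,\frac{1-\sqrt{1-s}}{1+\sqrt{1-s}}\Big)^{-1}$
\end{tabular}
\end{table}

\begin{lemma}\label{lem:loss}
Let $w=\bar a/a$. Whenever the losses are defined:
\begin{itemize}
\item[(i)] $M(\A,\B)$ is a strictly decreasing function of $\ell_M(s,t,w)$, and this function depends only on $M$ and $w$;
\item[(ii)] $\ell_M(0,t,w)-\ell_M(s,0,w)$ has the sign of $\kappa_M(s,t)\,wt-s$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Divided by $a$, the numbers $N,N_\A,N_\B,N_{\A\B}$ become $1+w$, $1$, $1-s+wt$ and $1-s$. The numerator of $APC_f$ becomes $w(1-s-t)/(1+w)$. Hence
\[
RI=1-\frac{2\ell_M}{1+w},\qquad PC_f=\frac1{1+\ell_M},\qquad APC_f=\frac1{1+(1+1/w)\ell_M}.
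\]
(ii) Let $F(z)=f(1,1+z)-1$, which is strictly increasing for $z\ge0$. The claim is immediate for $RI$. For the other measures, $\ell_M(s,0,w)=F(s/(1-s))$, because $f$ is symmetric and homogeneous. Also, $\ell_M(0,t,w)$ equals $F(wt)$ for $PC_f$ and $F(wt)/(1-t)$ for $APC_f$. This settles $PC_f$, and it settles $ARI$ and $APC_{max}$, for which $F$ is linear. For $APC_{gm}$, put $g=(1-s)^{-1/2}-1$. The sign is that of
\[
1+wt-\big(1+(1-t)g\big)^2=wt-(1-t)\,g(2+g)\Big(1-\frac{tg}{2+g}\Big).
\]
Finally, $g(2+g)=\frac{s}{1-s}$ and $\frac g{2+g}=\frac{1-\sqrt{1-s}}{1+\sqrt{1-s}}$.
\end{proof}

\begin{definition}
The \emph{threshold} of a nested pair is $\theta_M=\kappa_M(s,t)\,y/x$. Here we require $s<1$, and also $t<1$ if $M$ is adjusted.
\end{definition}

By Lemma~\ref{lem:loss},
\begin{equation}\label{eq:agn}
M(\A,\B_1)<M(\A,\B_2)\iff\theta_M>1 .
\end{equation}
For $PC_f$, this is the condition $(a+y)(a-x)>a^2$ of \cite{pt}.

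\section{Graph-aware measures}\label{sec:aware}

The graph-aware measure $M(\A,\B;G)$ of \cite{pt} is given by the same formulas, with $N,N_\A,N_\B,N_{\A\B}$ counting only pairs in $E$. The proof of Lemma~\ref{lem:loss} applies with $S,T,k_2/k_1$ in place of $s,t,\bar a/a$. In particular, for a nested pair whose graph-aware losses are defined,
\begin{equation}\label{eq:aware}
M(\A,\B_1;G)-M(\A,\B_2;G)\quad\text{has the sign of}\quad X-\kappa_M(S,T)\,Y .
\end{equation}

\subsection{Fixed coarsenings and refinements}

To locate the threshold in expectation, we need Jensen's inequality together with a bound on its error.

\begin{lemma}\label{lem:jensen}
Let $W\ge0$ have mean $\mu>0$ and variance at most $\nu\mu$. Let $\lambda$ be a real number such that $\lambda W\ge-1/2$ always. Then
\[
\Big(\Ex\frac W{1+\lambda W}\Big)^{-1}=\lambda+\frac{1+\xi\lambda\nu}{\mu}
\]
for some $\xi\in[0,2]$. If $\lambda\ge0$, one can take $\xi\le1$.
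\end{lemma}

\begin{proof}
Call the expectation $J$. Expanding around $\mu$ gives the identity
\[
J=\frac\mu{1+\lambda\mu}-\frac{\lambda}{(1+\lambda\mu)^2}\,\Ex\frac{(W-\mu)^2}{1+\lambda W}.
\]
If $\lambda\ge0$, it gives $1/J\ge\lambda+1/\mu$. The other bound follows from the Cauchy--Schwarz inequality: $\mu^2\le J\,\Ex[W(1+\lambda W)]\le J\mu(1+\lambda\mu+\lambda\nu)$.

If $\lambda<0$, the identity gives $1\le J(1+\lambda\mu)/\mu\le1+\delta$, where $\delta=2|\lambda|\nu/(1+\lambda\mu)$. Take reciprocals and use $1/(1+\delta)\ge1-\delta$.
\end{proof}

\begin{theorem}\label{thm:fixed}
Let $M\in\{PC_{mn},ARI\}$ and $k_1,k_2\ge2$. Fix a nested pair with threshold $\theta_M$, and put $\Delta=\Ex[M(\A,\B_1;G)]-\Ex[M(\A,\B_2;G)]$.
\begin{itemize}
\item[(i)] If $M=PC_{mn}$, or if $M=ARI$ and $k_1\le k_2$, then
\[
\Delta>0\ \text{ for }\ \frac pq>\theta_M,\qquad \Delta<0\ \text{ for }\ \frac pq<\frac{\theta_M}{1+3/k_1}.
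\]
\item[(ii)] If $M=ARI$ and $k_1>k_2$, then
\[
\Delta>0\ \text{ for }\ \frac pq>\Big(1+\frac3{k_2}\Big)\theta_M,\qquad \Delta<0\ \text{ for }\ \frac pq<\theta_M .
\]
\end{itemize}
\end{theorem}

\begin{proof}
For $PC_{mn}$, let $c=\frac1{2k_1}$ and $\lambda=-\frac1{2k_1}$. For $ARI$, let $c=\frac1{2k_2}+\frac1{2k_1}$ and $\lambda=\frac1{2k_2}-\frac1{2k_1}$. In both cases the definitions give
\[
1-M(\A,\B_1;G)=\frac{cY}{1-\lambda Y},\qquad 1-M(\A,\B_2;G)=\frac{cX}{1+\lambda X},
\]
and both denominators are at least $1/2$. Let $\nu_1=1$ for $PC_{mn}$ and $\nu_1=1-t$ for $ARI$. Then $2\lambda=\frac{1-\nu_1}{qy}-\frac s{px}$ and $\theta_M=\frac{(1-s)y}{\nu_1x}$.

Apply Lemma~\ref{lem:jensen} to $(Y,-\lambda,\nu_1)$ and to $(X,\lambda,1-s)$, obtaining $\xi_1$ and $\xi_2$. The sign of $\Delta$ is that of
\[
\frac{1-\xi_1\lambda\nu_1}{qy}-\frac{1+\xi_2\lambda(1-s)}{px}-2\lambda
=\frac{\nu_1(1-\xi_1\lambda)}{qy}-\frac{(1-s)(1+\xi_2\lambda)}{px}.
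\]
This is the sign of $p/q-\rho\,\theta_M$, where $\rho=(1+\xi_2\lambda)/(1-\xi_1\lambda)$. In case (i) we have $-\frac1{2k_1}\le\lambda\le0$ and $\xi_1\le1$, so
\[
1\le\frac1\rho\le\frac{1+1/(2k_1)}{1-1/k_1}\le1+\frac3{k_1}.
\]
In case (ii) we have $0<\lambda\le\frac1{2k_2}$ and $\xi_2\le1$, so likewise $1\le\rho\le1+3/k_2$.
\end{proof}

The first conclusion of (i) uses only $\rho\le1$, so it holds for all $k_1,k_2\ge1$. Since $\theta_{PC_{mn}}=(1-s)y/x<y/x$, this conclusion and \eqref{eq:agn} imply the theorem of \cite{pt}. Up to the stated factors, the reversal described there occurs exactly when $1<\theta_M<p/q$.

\subsection{Graph-dependent coarsenings and refinements}

An algorithm can cut a part where it is sparse, or join parts that happen to share many edges. To cover its output, we need estimates that hold for all partitions at once. We use two tools.

The first is Hoeffding's comparison theorem \cite[Theorem~4]{hoeffding}: a continuous convex function of a sample sum has no larger expectation when sampling without replacement than with replacement. If $W$ counts the edges in a fixed set of pairs, it gives $\Ex h^W\le e^{(h-1)\Ex W}$ for $h>0$. With $I(h)=h\log h-h+1$, this reads
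\begin{equation}\label{eq:mgf}
\Ex\,h^{W-h\Ex W}\le e^{-I(h)\Ex W}.
\end{equation}
The usual binomial tail bounds also carry over. In particular,
\begin{equation}\label{eq:chernoff}
\Prob(|W-\Ex W|>\eps z)\le2e^{-\eps^2z/3}\qquad(z\ge\Ex W,\ 0<\eps\le1).
\end{equation}
For a fixed partition we also have $\Prob(|S-s|>\delta)\le2e^{-2k_1\delta^2}$, and the same for $T$ with $k_2$.

The second tool is random merging. Fix $G$ and $\B$. Give each part of $\B$ an independent uniform color out of $Q\ge2$ colors, and let $\B'$ be the partition into color classes. A pair separated by $\B$ stays separated with probability $\sigma=1-1/Q\ge1/2$. Writing $\Ex'$ for the average over colors, and using primes for the counts of $\B'$, we get
\begin{equation}\label{eq:color}
\Ex'x'=\sigma x,\quad \Ex'X'=\sigma X,\quad \Ex'y'=\sigma y+\frac{\bar a}Q,\quad \Ex'Y'=\sigma Y+\frac{k_2}Q .
\end{equation}
So averaging multiplies both $X-px$ and $Y-qy$ by $\sigma$.

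\begin{lemma}\label{lem:additive}
With probability at least $1-2e^{-n}$, every partition satisfies $|S-s|\le2\sqrt{n/k_1}$ and $|T-t|\le2\sqrt{n/k_2}$.
\end{lemma}

\begin{proof}
There are $2^{n-1}$ partitions with at most two parts. For each of them, each bound holds without the factor $2$, except with probability at most $2e^{-2n}$. Take a union bound and apply \eqref{eq:color} with $Q=2$.
\end{proof}

This lemma is too weak for partitions close to $\A$, where relative errors matter. In the rest of this subsection we assume that $d_1,d_2\to\infty$ and that the limits
\begin{equation}\label{eq:gamma}
\gamma_i=\lim\frac{\log\max(1,k_i/u)}{d_i}\qquad(i=1,2)
\end{equation}
exist and are finite. Then $k_ie^{-\beta d_i}=o(u)$ for every fixed $\beta>\gamma_i$.

\begin{lemma}\label{lem:nested}
Fix $h>0$. The following hold whp.
\begin{itemize}
\item[(i)] If $I(h)>\gamma_1$, then $(X-hpx)\log h\le o(u)$ for all partitions.
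\item[(ii)] If $I(h)>\gamma_2$, then $(Y-hqy)\log h\le o(u)$ for all coarsenings of $\A$.
\item[(iii)] $|T-t|=o(1)$ for all coarsenings of $\A$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\beta=I(h)$. For a family of sets of pairs with edge counts $W_\iota$, put $Z=\sum_\iota e^{-\beta\Ex W_\iota}$. Sum \eqref{eq:mgf} over the family and apply Markov's inequality. With probability at least $1-e^{-\sqrt u}$,
\begin{equation}\label{eq:family}
(W_\iota-h\Ex W_\iota)\log h\le\log Z+\sqrt u\qquad\text{for all }\iota .
\end{equation}

(i) If a partition has at most two parts, its split pairs are the pairs between $U_i$ and $A_i\setminus U_i$, for some sets $U_i\subset A_i$ with $|U_i|\le a_i/2$. For this family,
\[
Z\le\prod_{i=1}^K Z_i,\qquad Z_i=\sum_{0\le l\le a_i/2}\binom{a_i}l e^{-\beta pl(a_i-l)} .
\]
Fix $\delta\in(0,1/2)$ such that $\beta'=(1-\delta)\beta>\gamma_1$. The terms with $l\le\delta a_i$ sum to at most $(1+e^{-\beta'd_1})^{a_i}$. Since $m\ge d_1\to\infty$, the other terms eventually sum to at most
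\[
2^{a_i}e^{-\beta\delta a_id_1/2}\le e^{-\beta\delta md_1/4}\le e^{-\beta'd_1}.
\]
Thus $\log Z_i\le(a_i+1)e^{-\beta'd_1}$. As $n=o(k_1)$, we get $\log Z\le2ne^{-\beta'd_1}=o(u)$. Now \eqref{eq:family} proves (i) for partitions with at most two parts. By \eqref{eq:color} with $Q=2$, it extends to all partitions at the cost of a factor~$2$.

(ii) The merged pairs of a coarsening form a union of sets $A_i\times A_j$ with $i<j$. Each of these sets contains at least $d_2$ edges on average. For the family of all such unions, $Z\le(1+e^{-\beta d_2})^{\binom K2}$. As $\binom K2\le k_2/d_2$, we get $\log Z=o(u)$.

(iii) Let $e_{ij}$ be the number of edges between $A_i$ and $A_j$. Every coarsening satisfies $|T-t|\le k_2^{-1}\sum_{i<j}|e_{ij}-qa_ia_j|$. The mean of this bound is at most $k_2^{-1}\sum_{i<j}\sqrt{qa_ia_j}\le d_2^{-1/2}$, and Markov's inequality applies.
\end{proof}

Let $h_-(\gamma)\le1\le h_+(\gamma)$ be the endpoints of the interval $\{h\ge0:I(h)\le\gamma\}$, where $I(0)=1$. These constants also describe the extreme degrees of a random graph of logarithmic average degree. Note that $h_-(\gamma)=0$ exactly when $\gamma\ge1$. Define
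\[
C_-=\frac{h_-(\gamma_2)}{h_+(\gamma_1)}\in[0,1],\qquad C_+=\frac{h_+(\gamma_2)}{h_-(\gamma_1)}\in[1,\infty].
\]
Fix $\eta\in(0,1/2]$, and call a partition \emph{admissible} if $s+t\le1-\eta$. Since $ARI(\A,\B)$ has the sign of $1-s-t$, this asks that $\B$ be better than chance by a fixed margin. A pair is admissible if both of its members are.

\begin{theorem}\label{thm:window}
Assume $d_1,d_2\to\infty$ and \eqref{eq:gamma}. Let $M$ be any of the seven measures, and fix $C>0$.
\begin{itemize}
\item[(i)] If $C>C_+$, then whp all admissible nested pairs with $p/q\ge C\theta_M$ satisfy $M(\A,\B_1;G)>M(\A,\B_2;G)$.
\item[(ii)] If $C<C_-$, then whp all admissible nested pairs with $p/q\le C\theta_M$ satisfy $M(\A,\B_1;G)<M(\A,\B_2;G)$.
\item[(iii)] Suppose that $\A$ has $K\ge3$ equal parts, that $1/n\le q\le p$ and that $p\to0$. If $C_-<C<C_+$, then whp there are two admissible nested pairs with $p/q=(C+o(1))\theta_M$ and $s=o(1)$, such that $M(\cdot\,;G)$ strictly prefers the coarsening in one pair and the refinement in the other.
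\end{itemize}
\end{theorem}

\begin{proof}
Write $\kappa=\kappa_M(s,t)$. On $[0,1-\eta/2]^2$, the function $\kappa_M$ is uniformly continuous and lies between two positive constants. By Lemmas~\ref{lem:additive} and~\ref{lem:nested}(iii), whp all admissible nested pairs therefore satisfy
\begin{equation}\label{eq:kappa}
S,T\le1-\eta/2,\qquad \kappa_M(S,T)=(1+o(1))\kappa .
\end{equation}
Every nested pair also has $px\ge p(m-1)\ge d_1/2$ and $qy\ge d_2$.

(i) The hypothesis on the pair reads $px\ge C\kappa qy$, so $u=O(px)$. Choose $0<h_1<h_-(\gamma_1)$ and $h_2>h_+(\gamma_2)$ with $h_2/h_1<C$. Lemma~\ref{lem:nested} gives
\[
X\ge(h_1-o(1))\,px,\qquad \kappa_M(S,T)\,Y\le(h_2/C+o(1))\,px .
\]
The claim follows from \eqref{eq:aware}.

(ii) Now $px\le C\kappa qy$, so $u=O(qy)$. Choose $h_1>h_+(\gamma_1)$ and $0<h_2<h_-(\gamma_2)$ with $h_2/h_1>C$. Lemma~\ref{lem:nested} gives
\[
X\le(Ch_1+o(1))\,\kappa qy,\qquad \kappa_M(S,T)\,Y\ge(h_2-o(1))\,\kappa qy ,
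\]
and \eqref{eq:aware} applies again.

Part (iii) is proved in Appendix~\ref{app}.
\end{proof}

In the setting of (iii), both $C_-$ and $C_+$ are thus optimal. The threshold $\theta_M$ remains sharp for graph-dependent partitions if and only if $\gamma_1=\gamma_2=0$. Some constant multiple of $\theta_M$ guarantees that the coarsening wins if and only if $\gamma_1<1$.

\subsection{Arbitrary partitions}

A computed partition usually splits some pairs and merges others. We measure the size of its error by $D(\B)=px+qy$, and we consider errors of size at least $v$, where $v=v(n)\to\infty$. We assume that
\begin{equation}\label{eq:L}
L=\log\Big(2+\frac{|E|}v\Big)\quad\text{satisfies}\quad L=o(d_1)\quad\text{and}\quad L=o\big(\max(d_2,v/K)\big).
\end{equation}
In particular, $d_1\to\infty$.

\begin{lemma}\label{lem:all}
Under \eqref{eq:L}, whp all partitions with $D(\B)\ge v$ satisfy
\[
|X-px|+|Y-qy|=o(D(\B)).
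\]
\end{lemma}

\begin{proof}
Given $\B$, let $R$ be the union of the cells $A_i\cap B_j$ that have at most $a_i/2$ vertices. Each set $A_i\setminus R$ is either empty or a single cell with more than $a_i/2$ vertices, which we call a \emph{core}. Let $H$ be the set of pairs $\{i,j\}$ such that $A_i$ and $A_j$ have cores in the same part of $\B$. A vertex of $R$ lies in at least $m/2$ split pairs, and an element of $H$ accounts for at least $m^2/4$ merged pairs. Hence
\begin{equation}\label{eq:D}
D(\B)\ge\tfrac14\big(d_1|R|+d_2|H|\big).
\end{equation}

Fix $\eps\in(0,1]$ and put $\beta=\eps^2/3$. Let $Q=\lfloor e^L\rfloor\ge2$, so that $k_2/Q\le v$. Let $Z$ be the sum of $e^{-\beta D(\B)}$ over all partitions with at most $Q$ parts. Given $R$, the restriction of such a partition to $V\setminus R$ is determined by $H$, and there are at most $Q^K$ possible restrictions. Each restriction has at most $Q^{|R|}$ extensions to $V$. By \eqref{eq:D},
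\[
Z\le\big(1+Qe^{-\beta d_1/4}\big)^n\min\Big\{\big(1+e^{-\beta d_2/4}\big)^{\binom K2},\ Q^K\Big\}.
\]
For large $n$ we have $n\le|E|\le ve^L$ and $\binom K2\le k_2/d_2\le ve^L/d_2$. Therefore
\[
\frac{\log Z}v\le e^{2L-\beta d_1/4}+\min\Big\{\frac{e^{L-\beta d_2/4}}{d_2},\ \frac{KL}v\Big\},
\]
which tends to $0$ by \eqref{eq:L}.

Apply \eqref{eq:chernoff} to $X$ and $Y$ with $z=D(\B)+v$. Except with probability at most $4Ze^{-\beta v}=o(1)$, all partitions with at most $Q$ parts satisfy
\[
\max\big(|X-px|,|Y-qy|\big)\le\eps\,(D(\B)+v).
\]
For an arbitrary $\B$, \eqref{eq:color} gives $\Ex'D(\B')\le D(\B)+k_2/Q\le D(\B)+v$. Averaging the last display over $\B'$ bounds both deviations of $\B$ by $2\eps(D(\B)+2v)$. This is at most $6\eps D(\B)$ when $D(\B)\ge v$, and $\eps$ was arbitrary.
\end{proof}

For partitions $\B_1$ and $\B_2$, let $x_i,y_i,s_i,t_i$ be the quantities attached to $\B_i$. Put $\hat x_i=x_i/\psi_M(s_i,t_i)$ and $\hat y_i=y_i/\psi_M(s_i,t_i)$. We call the two partitions \emph{$\eps$-separated} if one of the numbers $p\hat x_i+q\hat y_i$ is at least $1+\eps$ times the other.

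\begin{theorem}\label{thm:all}
Assume \eqref{eq:L}. If $M$ is adjusted, assume also that $k_2/n\to\infty$. Let $\mathcal F$ be the set of admissible partitions with $D(\B)\ge v$.
\begin{itemize}
\item[(i)] For each of the seven measures, whp all $\B\in\mathcal F$ satisfy
\[
\ell_M\Big(S,T,\frac{k_2}{k_1}\Big)=(1+o(1))\;\ell_M\Big(s,t,\frac qp\cdot\frac{\bar a}a\Big).
\]
\item[(ii)] Let $M\in\{RI,PC_{mn},ARI\}$, let $p\ge q$, and fix $\eps>0$. Whp, for all $\eps$-separated $\B_1,\B_2\in\mathcal F$ with $M(\A,\B_1)<M(\A,\B_2)$,
\[
M(\A,\B_1;G)>M(\A,\B_2;G)\iff \hat x_1<\hat x_2\ \text{ and }\ \frac pq>\frac{\hat y_1-\hat y_2}{\hat x_2-\hat x_1}.
\]
Whenever this reversal occurs, $x_1<x_2$ and $y_1>y_2$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $w=k_2/k_1=q\bar a/(pa)$ and $z=wt$, so that $D(\B)=k_1(s+z)$. Lemma~\ref{lem:all} gives $|S-s|+|wT-z|=o(s+z)$. Lemma~\ref{lem:additive} gives $|S-s|=o(1)$, and also $|T-t|=o(1)$ if $M$ is adjusted.

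Now replace $(s,t)$ by $(S,T)$. The quantities $\psi_M$ and $1-s$ are at least $\eta$, so they change by a factor $1+o(1)$. The quantities $s+z$, $\max(s,z)$, $s(1-s)+z$ and $1-s+z$ are $1$-Lipschitz in each of $s$ and $z$, and all are at least $\eta(s+z)$. So they also change by a factor $1+o(1)$. The claim follows from \eqref{eq:phi}.

(ii) The graph-agnostic loss of $\B_i$ is $(\hat x_i+\hat y_i)/(2a)$. By (i), its graph-aware loss is $(1+o(1))(p\hat x_i+q\hat y_i)/(2k_1)$. Put $\delta_x=\hat x_2-\hat x_1$ and $\delta_y=\hat y_1-\hat y_2$. The graph-agnostic ranking says that $\delta_y>\delta_x$. By separation, the graph-aware measure prefers $\B_1$ exactly when $q\delta_y<p\delta_x$. This is impossible if $\delta_x\le0$, since then $q\delta_y>q\delta_x\ge p\delta_x$. The equivalence follows.

In a reversal we thus have $\delta_y>\delta_x>0$. Put $\hat s=s/\psi_M$ and $\hat t=t/\psi_M$. Then $(s,t)$ equals $(\hat s,\hat t)$ divided by $1$, $1+\hat s$ or $1+\hat s+\hat t$, for $RI$, $PC_{mn}$ or $ARI$ respectively. In each case, lowering $\hat s$ and raising $\hat t$ lowers $s$ and raises $t$.
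\end{proof}

So the graph acts on these measures by giving weight $q/p$ to merged pairs. Away from ties, a disagreement has only one possible direction: the graph-aware measure picks the partition that splits fewer pairs and merges more.

Two choices of $v$ are worth stating.
\begin{itemize}
\item Let $v=\delta|E|$ with $\delta>0$ fixed. Then \eqref{eq:L} holds as soon as $pm\to\infty$, however slowly and whatever the number of parts.
\item Let $v=\min(d_1,d_2)/4$. By \eqref{eq:D}, $\mathcal F$ contains every admissible partition other than $\A$. Condition \eqref{eq:L} holds when $\min(d_1,d_2)/\log n\to\infty$.
\end{itemize}

\section{Examples}\label{sec:ex}

\subsection{Adjusted vs.\ non-adjusted thresholds}

Let $\A$ have $120$ parts of size $100$. Let $\B_1$ join the parts in groups of $12$, and let $\B_2$ cut each part into $10$ equal pieces. Then $y/x=110/9$, $1-s=1/11$ and $t=11/119$. The condition of \cite{pt} requires $p/q$ to exceed $110/9\approx12.2$. The actual thresholds are $\theta_{PC_{mn}}=10/9$ and $\theta_{ARI}\approx1.22$.

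The condition of \cite{pt} does not carry over to the adjusted Rand index. Let $\A$ have three parts of size $100$, let $\B_1$ join two of them, and let $\B_2$ bisect one. Then $y/x=4$, $\theta_{PC_{mn}}\approx3.33$ and $\theta_{ARI}\approx4.99$. For $p=0.46$ and $q=0.1$, both hypotheses of \cite{pt} hold. Yet $ARI$ prefers $\B_2$ by \eqref{eq:agn}, and so does the expected graph-aware $ARI$ by Theorem~\ref{thm:fixed}(ii).

\subsection{Graphs with a fixed mixing parameter}

Let $\A$ have $K\to\infty$ equal parts, let $p\to0$, and let the proportion $k_2/|E|$ of inter-part edges tend to a constant in $(0,1)$. Then $p/q$ has order $K$, and $d_2/d_1$ has order $m/K$. Fix $\alpha>0$. In the two regimes below, Theorem~\ref{thm:window} applies in full.

\emph{Large parts.} Suppose that $m/K\to\infty$ and $pm\sim\alpha\log K$. Both ratios $k_i/u$ have order $K^2$, so $\gamma_1=2/\alpha$ and $\gamma_2=0$. For $\alpha=4$, the window $(C_-,C_+)$ is approximately $(0.46,5.36)$. We have $C_+=\infty$ exactly when $\alpha\le2$. For every $C\in(1,C_+)$, whp some nested pair satisfies both hypotheses of \cite{pt}, with $p/q\sim Cy/x$, although both versions of $PC_{mn}$ prefer the refinement. So the theorem of \cite{pt} does not extend as stated to graph-dependent partitions.

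\emph{Many parts.} Suppose that $m/K\to0$ and $qm^2\sim\alpha\log n$, with $m\sim K^{2/3}$ for instance. Both ratios $k_i/u$ have order $n$, so $\gamma_1=0$ and $\gamma_2=1/\alpha$. The window is $(h_-(1/\alpha),h_+(1/\alpha))$.

Taking $v$ to be a small constant multiple of $u$ in these two regimes shows that Theorem~\ref{thm:all} fails if either $o(\cdot)$ in \eqref{eq:L} is replaced by $O(\cdot)$.

\section{Conclusion}

For fixed nested partitions, the reversal found in \cite{pt} occurs in the range $1<\theta_M<p/q$, up to the small factors of Theorem~\ref{thm:fixed}. For partitions that depend on the graph, the threshold on $p/q$ becomes the window from $C_-\theta_M$ to $C_+\theta_M$. For arbitrary partitions, and under \eqref{eq:L}, a graph-aware measure behaves as its graph-agnostic version with merged pairs weighted by $q/p$.

The simultaneous results require $pm\to\infty$, and the window is proved optimal only under the hypotheses of Theorem~\ref{thm:window}(iii). We leave open the case of bounded or heterogeneous degrees, and the width of the window when all parts must be connected.

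\appendix
\section{Optimality of the window}\label{app}

We prove Theorem~\ref{thm:window}(iii). The coarsening will join $j$ disjoint pairs of parts, and the refinement will detach $r$ vertices.

\paragraph{Sizes.}
Since $C_-<C_+$, one of $\gamma_1,\gamma_2$ is positive. This implies $k_1/u\to\infty$, which is clear if $\gamma_1>0$. If $\gamma_2>0$, then $\binom K2=k_2/d_2\ge k_2/u\to\infty$, and $k_1\ge Kpm^2/4\ge Ku/4$.

Choose $\omega\to\infty$ so slowly that $\omega\le\min(d_1,d_2)$, $\omega p\le1/6$ and $\omega^2u/k_1\to0$. Let $j=\lceil\omega d_1/d_2\rceil$. Since $d_1/d_2=pK/(qn)\le pK$ and $K\ge3$, we have
\[
j\le\lceil K/6\rceil\le K/3,\qquad \max(u,\omega d_1)\le jd_2\le2\omega u .
\]
Any $\B_1$ that joins $j$ disjoint pairs of parts has $qy=jd_2$ and $t=j/\binom K2\le1/3$.

Let $r=\lceil C\kappa_M(0,t)\,jd_2/d_1\rceil$. Then $r\to\infty$ and $rd_1=O(\omega u)$. Since $k_1\le nd_1$,
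\begin{equation}\label{eq:r}
r=O(\omega un/k_1)=o(n/\omega).
\end{equation}
Fix sets $U_i\subset A_i$ of size $\lceil m/\omega\rceil$, and let $U$ be their union. Any $\B_2$ that turns $r$ vertices of $U$ into singletons has $r(m-|U_1|)\le x\le rm$. Hence $px\sim rd_1$ and $s=px/k_1\to0$. Every such pair $(\B_1,\B_2)$ is therefore admissible for large $n$, and
\[
\frac{p/q}{\theta_M}=\frac{px}{\kappa_M(s,t)\,qy}\longrightarrow C .
\]

\paragraph{Reduction.}
For $i=1,2$, fix $h_i\in(h_-(\gamma_i),h_+(\gamma_i))\cup\{1\}$. We show below that whp the vertices and the pairs of parts can be chosen so that
\begin{equation}\label{eq:target}
X\sim h_1rd_1,\qquad Y\sim h_2jd_2 .
\end{equation}
By \eqref{eq:kappa}, it follows that $X/(\kappa_M(S,T)Y)\to Ch_1/h_2$. Since $C_-<C<C_+$, one choice of $(h_1,h_2)$ makes this limit larger than $1$ and another makes it smaller. The theorem then follows from \eqref{eq:aware}.

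If $h_i=1$, any fixed choice gives the corresponding half of \eqref{eq:target}, by Chebyshev's inequality. Otherwise $0<I(h_i)<\gamma_i$, and we use two standard facts.
\begin{itemize}
\item[(a)] The intra-part edges of $G$ can be obtained by including each pair independently with probability $p$ and conditioning on a total of $k_1$. The conditioning event has probability $\Omega(k_1^{-1/2})$, because $k_1$ is the mode of a binomial variable of variance at most $k_1$. The same holds for the inter-part edges, with $q$ and $k_2$.
\item[(b)] Consider a binomial variable with mean $(1+o(1))d$, where $d\to\infty$, and with success probability $o(1)$. By Stirling's formula, for fixed $h>0$ it equals $\lfloor hd\rfloor$ with probability $e^{-(I(h)+o(1))d}$.
\end{itemize}
Note also that $\log\omega=o(d_i)$ for $i=1,2$.

\paragraph{Choice of the vertices.}
Call a vertex of $U_i$ \emph{good} if it has exactly $\lfloor h_1d_1\rfloor$ neighbors in $A_i\setminus U_i$. With independent edges, these events are independent. By (b), the number of good vertices has mean $\mu=ne^{-(I(h_1)+o(1))d_1}$. By \eqref{eq:r} and \eqref{eq:gamma},
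\[
1\le r\le ne^{-(\gamma_1+o(1))d_1}.
\]
As $I(h_1)<\gamma_1$, we get $\mu/r\to\infty$ and $\mu\ge n^c$ for some constant $c>0$. By the Chernoff bound, there are fewer than $r$ good vertices with probability at most $e^{-\mu/8}=o(k_1^{-1/2})$. By (a), $G$ has at least $r$ good vertices whp. We detach the first $r$ of them.

Then $X=r\lfloor h_1d_1\rfloor+X_0$, where $X_0$ counts the edges that lie inside some $U_i$ and meet a detached vertex. Set $X_0=0$ if there are too few good vertices. Condition on all edges that do not lie inside any $U_i$. This determines the detached vertices. By symmetry, all vertices of $U$ have the same conditional expected number of neighbors in their own $U_i$. Hence $\Ex X_0\le rp(|U_1|-1)\le rd_1/\omega$. By Markov's inequality, $X_0=o(rd_1)$ whp, which gives the first half of \eqref{eq:target}.

\paragraph{Choice of the pairs of parts.}
Here $\gamma_2>0$, so $K\to\infty$. Call a pair of parts \emph{good} if exactly $\lfloor h_2d_2\rfloor$ edges join them. With independent edges, these events are independent, each with probability $\pi=e^{-(I(h_2)+o(1))d_2}$.

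Suppose that there are no $j$ disjoint good pairs. Taking a maximal family of disjoint good pairs shows that some set of $2j$ parts meets every good pair. The remaining parts, at least $K/3$ in number, contain no good pair. For large $n$, this has probability at most
\[
K^{2j}e^{-\pi K^2/20}=\exp\Big(-j\Big(\frac{\pi K^2}{20j}-2\log K\Big)\Big).
\]
From $k_2=\binom K2d_2$ and $u\le jd_2\le2\omega u$, we get $K^2/j=e^{(\gamma_2+o(1))d_2}$. Since $K\le K^2/j$, both $\log K$ and $\log k_2$ are $O(d_2)$. As $I(h_2)<\gamma_2$, the probability above is at most $\exp(-e^{c'd_2})$ for some constant $c'>0$, which is $o(k_2^{-1/2})$. By (a), $G$ has $j$ disjoint good pairs whp. Joining them gives $Y=j\lfloor h_2d_2\rfloor$, which is the second half of \eqref{eq:target}. \qed

\begin{thebibliography}{99}

\bibitem{ahn}
K.~J. Ahn, G.~Cormode, S.~Guha, A.~McGregor, and A.~Wirth.
\newblock Correlation clustering in data streams.
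\newblock arXiv:1812.02023, 2018.

\bibitem{bhamidi}
S.~Bhamidi, D.~Gamarnik, R.~van~der Hofstad, N.~Litvak, P.~Pra{\l}at, F.~Skerman, and Y.~Tousinejad.
\newblock The stochastic block model has the overlap graph property for modularity.
\newblock arXiv:2605.10911, 2026.

\bibitem{bsm}
S.~Bhattacharyya, H.~Sang, and B.~Mallick.
\newblock On graph-informed distance metrics for comparing graph partitions.
\newblock arXiv:2607.27689, 2026.

\bibitem{dewolfe}
R.~DeWolfe, P.~Pra{\l}at, and F.~Th\'eberge.
\newblock A pragmatic method for comparing clusterings with overlaps and outliers.
\newblock arXiv:2602.14855, 2026.

\bibitem{dinh}
T.~N. Dinh and M.~T. Thai.
\newblock Finding community structure with performance guarantees in scale-free networks.
\newblock In {\em IEEE International Conference on Social Computing}, 2011.

\bibitem{flach}
P.~A. Flach.
\newblock The geometry of ROC space: understanding machine learning metrics through ROC isometrics.
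\newblock In {\em International Conference on Machine Learning}, 2003.

\bibitem{gosgens}
M.~G\"osgens, A.~Tikhonov, and L.~Prokhorenkova.
\newblock Systematic analysis of cluster similarity indices: how to validate validation measures.
\newblock In {\em International Conference on Machine Learning}, 2021.

\bibitem{hoeffding}
W.~Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock {\em Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{arabie}
L.~Hubert and P.~Arabie.
\newblock Comparing partitions.
\newblock {\em Journal of Classification}, 2:193--218, 1985.

\bibitem{karger}
D.~R. Karger.
\newblock Random sampling in cut, flow, and network design problems.
\newblock {\em Mathematics of Operations Research}, 24(2):383--413, 1999.

\bibitem{pt}
V.~Poulin and F.~Th\'eberge.
\newblock Comparing graph clusterings: set partition measures vs.\ graph-aware measures.
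\newblock {\em IEEE Transactions on Pattern Analysis and Machine Intelligence}, 43(6):2127--2132, 2021.
\newblock Statements refer to arXiv:1806.11494.

\bibitem{shihab}
I.~F. Shihab, S.~Akter, and A.~Sharma.
\newblock On the sparsifiability of correlation clustering: approximation guarantees under edge sampling.
\newblock arXiv:2602.13684, 2026.

\end{thebibliography}

\end{document}
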